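# Dynamic angular synchronization with persistent offsets: a sharp computational threshold from planar maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic angular synchronization asks for $n$ evolving angles, given noisy measurements of their differences at $T$ time points. We consider errors that persist: besides fresh noise of variance $\sigma^2$, each pair carries an unknown offset that never changes. This is the phase self-calibration problem of interferometry. Consistent estimation is statistically possible exactly when $\sigma^2=o(\min\{n,T\})$. For $n^{1/2+\delta}\le T\le n^{5/2-\delta}$, we find a second, much lower threshold at $\sigma^4=\kappa(T/n)\,n$. Below it, a polynomial-time algorithm is consistent for every signal. Above it, no polynomial of degree up to a constant times $n$ correlates with a uniformly random signal. The function $\kappa$ is explicit and algebraic. It is the growth rate of simple 2-connected planar maps, and $\kappa(1)=729/128$. We also locate the threshold up to constants under a quadratic variation constraint, over horizons of at most $n$ coherence times.

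## 1 Introduction

In group synchronization, unknown group elements sit at the nodes of a graph and are observed through noisy ratios along its edges. For the circle group [1], the standard model observes $g_i\overline{g_j}+\sigma W_{ij}$ for all $i<j$, where $|g_i|=1$ and the $W_{ij}$ are independent standard complex Gaussians. Its recovery threshold is attained efficiently. The leading eigenvector correlates with $g$ when $\sigma^2/n$ tends to a limit below one, and no method succeeds above one [2].

### 1.1 Dynamic angular synchronization

Araya, Cucuringu and Tyagi [3] let the signal evolve. They observe one such matrix for each of $g(1),\dots,g(T)$ and assume

$$\sum_{k<T}\|g(k+1)-g(k)\|_2^2\le S_T. \tag{1.1}$$

They prove that smoothing the matrices in time, and then synchronizing each one, is consistent at noise levels where a single snapshot is useless.

**Towards errors that persist.** This gain comes from averaging errors that are independent over time, and [3] leaves dependent measurements as an open direction. A basic source of dependence is a fixed bias on each link, such as an unknown propagation delay between two clocks. Averaging does not remove it. In an interferometer, the $g_i(k)$ are fluctuating station phases, and the fixed term on each pair is the unknown phase of the source. Estimating both is called self-calibration [4, 5].

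### 1.2 Synchronization with persistent offsets

We study the model

$$A_{ij}(k)=X_{ij}(k)+\sigma W_{ij}(k),\qquad X_{ij}(k)=u_{ij}\,g_i(k)\overline{g_j(k)}, \tag{1.2}$$

where the offsets $u_{ij}=\overline{u_{ji}}$ are unknown and have modulus one. Two features distinguish it from the model without offsets.

1. A single snapshot says nothing about the angles, so the problem only makes sense in the dynamic setting.
2. The array $X$ determines the *motions* $X_{ij}(k)\overline{X_{ij}(k')}$ and the *closure phases* $u_{ij}u_{jl}u_{li}$. Under the anchoring $g_1\equiv1$ of [3], the motion with $j=1$ is $g_i(k)\overline{g_i(k')}$.

To state the threshold, given $\alpha>0$ let $a\in(0,1)$ be the unique solution of the first equation below, and define $\kappa$ by the second:

$$\alpha=\frac{(1-a)^3(1+3a)}{16a^3},\qquad \kappa(\alpha)=\frac{(1+3a)^2}{a^2(1+a)^3(3-a)}. \tag{1.3}$$

**Main contributions.**

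- For $\sigma^4\le(1-\delta)\kappa(T/n)n$ and $n^{1/2+\delta}\le T\le n^{5/2-\delta}$, we estimate $X$ consistently in polynomial time, for all offsets and all trajectories (Theorem 1).
- For $\sigma^4\ge(1+\delta)\kappa(T/n)n$, we prove that polynomials of degree at most $cn$ have vanishing correlation with the entries of $X$ and with the motions (Theorem 2). The main tool bounds low-degree correlation by a percolation probability (Lemma 3).
- Exhaustive search is consistent for $\sigma^2=o(\min\{n,T\})$, so the gap is polynomial in $n$. We also prove a gap for smooth signals (Theorem 3).

The threshold takes the following forms.

| Horizon | Threshold for $\sigma^2$ | Order of the statistical limit |
|---|---|---|
| $n^{1/2+\delta}\le T\ll n$ | $\sqrt n$ | $T$ |
| $T=n$ | $\sqrt{729n/128}$ | $n$ |
| $n\ll T\le n^{5/2-\delta}$ | $(256\,nT^2/27)^{1/6}$ | $n$ |

Our lower bounds are unconditional statements about polynomials. Reading them as hardness for all efficient algorithms relies on the low-degree heuristic.

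### 1.3 Related work

**Synchronization and orbit recovery.** For a fixed number of real spiked matrices with correlated spikes and no offsets, the spectral threshold is determined in [6]. Computational lower bounds for synchronization with several frequencies appear in [7, 8]. With independent uniform angles, (1.2) is an orbit recovery problem for a torus acting on $u$. The theory in [9] gives the dependence of the sample complexity on $\sigma$ in fixed dimension, and [10] treats cyclic shifts in high dimension. We know of no earlier computational threshold for (1.2).

**Random complexes and subgraph counts.** In a random 2-complex, the first homology with $\mathbb F_2$ coefficients vanishes at density about $\log n/n$ [11]. The fundamental group vanishes only near $n^{-1/2}$ [12]. These two scales correspond to our statistical and computational limits at $T=n$.

The closest antecedent of our upper bound is the work of Luria and Peled [13]. They combine Tutte's enumeration with a second moment argument to find triangulated discs in random complexes. We use this idea for estimation, with a family of discs that can be summed over efficiently. Averaging products along paths appears in [14], and evaluating such averages by colour coding [15] appears in [16]. A threshold governed by the enumeration of trees occurs in graph matching [17].

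**Low-degree estimation.** The framework is due to Schramm and Wein [18]. Sharp thresholds were obtained in [19], and degree $o(n)$ was reached for spiked Wigner matrices in [20]. Lemma 3 is a degree-restricted counterpart of the information-percolation bounds of [21, 22]. Its proof uses the classical isometry between Gaussian and Poisson chaos.

### 1.4 Paper structure

Section 2 sets up the problem and describes the estimators. Section 3 computes $\kappa$, proves both sides of the threshold, and treats smooth signals. Section 4 lists what remains open. The appendices contain deferred proofs.

## 2 Problem setup and algorithms

### 2.1 Notation

We write $\circ$ for the entrywise product, a bar for entrywise conjugation, and $z^{\mathsf H}$ for the conjugate transpose. Constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$. A graph is *simple* if it has no loops or multiple edges.

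For a Hermitian matrix $M$, let $\operatorname{sync}(M)=\hat z\hat z^{\mathsf H}$, where $\hat z$ is a leading eigenvector with each entry normalized to modulus one. If $z$ has entries of modulus one, then

$$\|\operatorname{sync}(M)-zz^{\mathsf H}\|_F\le C\|M-(zz^{\mathsf H}-I)\|_{op}. \tag{2.1}$$

This follows from the Davis–Kahan theorem and the fact that entrywise normalization at most doubles the distance to $z$; see [3, Section 3.3 and Appendix D].

### 2.2 Problem setup

In (1.2), all matrices are Hermitian with zero diagonal. The $W_{ij}(k)$ with $i<j$ are independent standard complex Gaussians. An estimator is *consistent* if

$$\frac1{n^2T}\sum_{k=1}^T\mathbb E\|\hat X(k)-X(k)\|_F^2\longrightarrow0\qquad(n\to\infty).$$

For a random signal and a function $\phi$ of it with $|\phi|=1$, put

$$\operatorname{Corr}_D^2(\phi)=\sup_{\deg\psi\le D}\frac{|\mathbb E\,\bar\phi\,\psi(A)|^2}{\mathbb E|\psi(A)|^2}.$$

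Here $\psi$ is a complex polynomial in the real and imaginary parts of the data. The least mean squared error of such a polynomial is $1-\operatorname{Corr}_D^2(\phi)$.

**Assumption 1.** The number $\delta\in(0,1)$ is fixed, $n\to\infty$, $T\ge2$, and $T/n\to\alpha\in[0,\infty]$.

### 2.3 Estimators

#### 2.3.1 Averaging over surfaces

A *cell* is a triple $\tau=(i,j,k)$ with $i\ne j$. Write $X_\tau=X_{ij}(k)$, $A_\tau=A_{ij}(k)$ and $\bar\tau=(j,i,k)$. Draw $\tau$ as an oriented triangle $k\to i\to j\to k$, with black corner $k$ and white corners $i,j$. Its sides carry the values $g_i(k)$, $u_{ij}$ and $\overline{g_j(k)}$, whose product is $X_\tau$. Reversing a side conjugates its value. Therefore

$$\prod_\tau X_\tau=1\quad\text{whenever the cells $\tau$ tile a closed oriented surface.} \tag{2.2}$$

A *shape* is a connected closed oriented surface glued from unlabelled triangles of this kind, respecting colours, with one triangle marked as the root. If it has $V$ white vertices, $F$ black vertices, $N$ triangles and genus $\gamma$, then Euler's formula gives

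$$N=2(V+F)-4+4\gamma. \tag{2.3}$$

Erasing the black vertices and their edges identifies shapes with rooted maps having $V$ vertices and $F$ faces. A shape is *simple* if its graph is simple. In genus zero this means that the map is simple and no vertex occurs twice on a face, that is, the map is simple and 2-connected. We count the one-edge map as such a map.

A *block* of type $(p,q)$ is a simple 2-connected planar map with $p+3$ vertices and $q+2$ faces, two of which are distinguished vertex-disjoint triangles. These are the *entrance* and the *exit*, and each has a marked vertex. Placing black vertices in the other $q$ faces gives an annulus of $m=2(p+q)$ triangles.

Fix a family $\mathcal B$ of blocks of one type, and let $\ell=\lceil\log_2n\rceil$. An *arm* is a chain of $\ell$ independent uniform blocks from $\mathcal B$. Each entrance is glued to the preceding exit, matching the marked vertices.

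Take the square pyramid, rooted at a side of its square face, and glue independent arms into two of its triangular faces. The associated shape $\Sigma$ is simple and planar, with $L=O(\log n)$ triangles.

To estimate $X_\tau$, label the root of $\Sigma$ by $\bar\tau$. Extend this uniformly at random to an injective labelling of white vertices by $[n]$ and black vertices by $[T]$. Let $\Delta$ be the set of non-root cells, and put $A_\Delta=\prod_{\tau'\in\Delta}A_{\tau'}$. The factors are independent, so (2.2) gives $\mathbb E[A_\Delta\mid\Delta]=X_\tau$.

> **Algorithm 1 (Surface averaging).** Input: $A$, $\mathcal B$ and a cell $\tau$.
> 1. Colour the non-root labels in $[n]$ and in $[T]$ independently and uniformly. Use as many colours as $\Sigma$ has non-root white and black vertices, respectively. Let $\rho\ge e^{-L}$ be the probability that a given $\Delta$ is *colourful*, meaning that it uses each colour once.
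> 2. Draw $\lceil n/\rho\rceil$ such colourings. Let $w_\Delta$ be the fraction in which $\Delta$ is colourful, divided by $\rho$.
> 3. Output $\hat X_\tau=\mathbb E_\Delta[w_\Delta A_\Delta]$.

For each colouring, the sum in step 3 is computed by dynamic programming along the arms. A state consists of the three labels on the current junction and the set of colours used. There are $n^32^{O(L)}$ states, and a transition enumerates one labelled block. Colourful labellings are automatically injective. For fixed $\mathcal B$, the running time is therefore polynomial in $n$ and $T$.

#### 2.3.2 Averaging over windows

For smooth signals we use a simpler method. Partition $[T]$ into windows with lengths between $w$ and $2w-1$. Write $\langle A\rangle(k)$ for the average over the window containing $k$.

> **Algorithm 2 (Window comparison).** Input: $A$, $\sigma$ and $w$.
> 1. Using auxiliary Gaussian noise, split $A$ into independent copies $A^1,A^2,A^3$, each with noise variance $3\sigma^2$. Draw $k'$ uniformly from $[T]$.
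> 2. Set $M(k)=\langle A^1\rangle(k)\circ\overline{\langle A^2\rangle(k')}$ and $\hat Z(k)=\operatorname{sync}(M(k))$.
> 3. Set $\hat U=\frac1T\sum_kA^3(k)\circ\overline{\hat Z(k)}$ and output $\hat X(k)=\hat U\circ\hat Z(k)$.

## 3 Analysis

### 3.1 Counting planar shapes

Let $s_{V,F}$ count simple planar shapes, and put $\Phi(x,y)=1+\sum s_{V,F}\,x^{V-2}y^F$. The next lemma is an application of the classical substitution method for maps. Its value $729/128$ at $\alpha=1$ is known [23].

**Lemma 1 (Growth rate).** *For $0<\alpha<\infty$, the series $\Phi(x,\alpha x)$ has radius of convergence $1/\kappa(\alpha)$.*

*Proof.* Let $b_{V,F}$ count rooted nonseparable planar maps, with multiple edges allowed. Brown and Tutte [24] proved that

$$B:=\sum_{V,F\ge2}b_{V,F}\,x^{V-1}y^{F-1}=\mathsf a\mathsf b(1-\mathsf a-\mathsf b),\qquad \mathsf a=\frac{x}{(1-\mathsf b)^2},\quad \mathsf b=\frac{y}{(1-\mathsf a)^2}.$$

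Set $P=1+y+(y/x)B$. This counts a bare edge together with the loopless nonseparable maps slit open along their root edge, by inner vertices and faces.

In a loopless nonseparable map, take the root face as the outer face and collapse each maximal region bounded by two parallel edges. The result is simple. The original is recovered uniquely by substituting an object counted by $P$ for each of the $V+F-2$ remaining edges. Hence

$$P=\Phi(xP,yP). \tag{3.1}$$

Take $a$ from (1.3) and let $b=(1-a)/(1+3a)$, so that $4ab=(1-a)(1-b)$. Put $x_0=a(1-b)^2$ and $y_0=b(1-a)^2=\alpha x_0$. Restrict all series to the ray $(zx_0,zy_0)$.

The series $\mathsf a,\mathsf b$ have nonnegative coefficients. At $z=1$ they converge to the least solution of their defining system. This solution is $(a,b)$, because the strictly convex function $s\mapsto x_0(1-y_0(1-s)^{-2})^{-2}$ is tangent to the identity at $a$.

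Differentiating the system shows that $\mathsf a',\mathsf b'\to\infty$ as $z\uparrow1$, and that

$$zB'=\mathsf a\mathsf b(2-\mathsf a-\mathsf b).$$

Both partial derivatives of the right side are positive at $(a,b)$, since $a+b<1$. Thus $P'(1)<\infty$, while $P''(z)\to\infty$. Direct substitution gives $P(1)=(1+a)^3(3-a)/(16a)$.

By (3.1), $w(z)=zP(z)$ solves $w=z\varphi(w)$, where $\varphi(w)=\Phi(wx_0,wy_0)$. So $\varphi$ converges at $w(1)=P(1)$. Suppose its radius were larger. The identity $w'(1-z\varphi'(w))=\varphi(w)$ and the finiteness of $w'(1)$ would give $\varphi'(w(1))\ne1$. The implicit function theorem would then extend $w$ analytically across $1$, contradicting $P''\to\infty$. The required radius is therefore $x_0P(1)=1/\kappa(\alpha)$. ∎

From (1.3), $\kappa$ is continuous and

$$\kappa(\alpha)\to1\quad(\alpha\to0),\qquad \kappa(\alpha)^3/\alpha^2\to256/27\quad(\alpha\to\infty). \tag{3.2}$$

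### 3.2 Recovery below the threshold

Let $(\Sigma',\Delta')$ be an independent copy of $(\Sigma,\Delta)$. Let $\Delta\cap\Delta'$ denote their common cells, ignoring orientation. For fixed $\Delta,\Delta'$,

$$\big|\mathbb E\,A_\Delta\overline{A_{\Delta'}}\big|\le(1+\sigma^2)^{|\Delta\cap\Delta'|}=\sum_{S\subseteq\Delta\cap\Delta'}\sigma^{2|S|},\qquad \mathbb E\,w_\Delta w_{\Delta'}\le1+\frac1n .$$

For a set $S$ of non-root triangles of $\Sigma$, let $S^+$ be $S$ together with the root. Let $v$ and $f$ count its non-root white and black vertices. An *embedding* is an injective, colour-preserving map of its vertices into $\Sigma'$ that fixes the root vertices and sends triangles to triangles. Write $e(S,\Sigma')$ for the number of embeddings.

If all cells of $S$ occur in $\Delta'$, their labels define an embedding. A given embedding arises with probability at most $(n-L)^{-v}(T-L)^{-f}$. For $T\ge\sqrt n$ and large $n$, this is at most $2n^{-v}T^{-f}$. Since $\hat X_\tau$ is unbiased,

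$$\mathbb E|\hat X_\tau-X_\tau|^2\le\frac1n+4\max_\Sigma\sum_{S\ne\emptyset}\sigma^{2|S|}n^{-v}T^{-f}\,\mathbb E\,e(S,\Sigma'). \tag{3.3}$$

Put $d(S)=2(v+f)-|S|$.

**Lemma 2 (Overlap bound).** *Fix $x,y>0$. Suppose that $m$ exceeds a suitable absolute constant and that $|\mathcal B|x^py^q\ge2m^7$. If $\varepsilon\asymp n^{-1/2}$, then for every $\Sigma$,*

$$\sum_{S\ne\emptyset}\varepsilon^{d(S)}x^{-v}y^{-f}\,\mathbb E\,e(S,\Sigma')\le n^{-1/2}(\log n)^C .$$

*Proof.* Call an edge a boundary edge if it lies in exactly one triangle of $S^+$, and let $r$ be the number of these. They form a simple graph with even degrees, so $r=0$ or $r\ge3$. They determine $S$, so at most $L^{2r}$ sets $S$ have a given $r$.

*The power of $\varepsilon$.* The plane graph of $S^+$ has $v+f+3$ vertices and $(3(|S|+1)+r)/2$ edges. Its faces are the $|S|+1$ triangles and at most $r/3$ holes. Euler's inequality gives

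$$d(S)\ge r/3-1. \tag{3.4}$$

In particular, the integer $d(S)$ is at least one when $r\ge4$.

*The number of embeddings.* The set $S^+$ has at most $r+1$ components under adjacency along edges. On each component, an embedding is determined by its restriction to one triangle. Thus, for every $\Sigma'$,

$$e(S,\Sigma')\le(6L)^{r+1}. \tag{3.5}$$

*The probability of an embedding.* Given an embedding, let $J$ be the set of block positions in $\Sigma'$ whose annuli are completely covered by its image. The image also has $r$ boundary edges. A partly covered annulus contains one of them in its interior, so there are at most $r$ such annuli.

A run of consecutive positions in $J$ ends in one of three ways: at the end of an arm, at a partly covered annulus, or at a junction made of boundary edges. Hence $J$ has at most $r+2$ runs, and there are at most $L^{2(r+2)}$ possible sets $J$. At most 16 triangles lie outside the annuli. Consequently,

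$$0\le v-p|J|\le C(r+1),\qquad 0\le f-q|J|\le C(r+1),\qquad |S|\le m(|J|+r)+16. \tag{3.6}$$

Fix $J$. List each junction of $\Sigma'$ as an ordered triple, using its marked vertex and the orientation. A covered block is determined by the preimages of its entrance and exit triples, since it is the annulus of $\Sigma$ between them.

The first triple of a run has at most $L^3$ possible preimages. Each later triple is joined to the preceding one by an edge-connected set of $m$ triangles. It therefore lies within $O(m)$ blocks of the preceding one in $\Sigma$, among $O(m^2)$ vertices. This leaves $O(m^6)\le m^7$ choices.

The blocks of $\Sigma'$ are independent and uniform. So the probability that $\Sigma'$ admits an embedding with this $J$ is at most

$$L^{3(r+2)}\big(m^7/|\mathcal B|\big)^{|J|}.$$

Combining this with (3.5), (3.6) and the hypothesis on $\mathcal B$ gives

$$x^{-v}y^{-f}\,\mathbb E\,e(S,\Sigma')\le L^{C(r+1)}\,2^{-\max\{0,\ (|S|-16)/m-r\}}. \tag{3.7}$$

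*Summation.* The pyramid and the black vertex in its square face form an octahedron, whose only 3-cycles bound faces. The rest of $\Sigma$ lies inside its non-root faces. Thus every 3-cycle of $\Sigma$ lies in one closed face of the octahedron.

It follows that a nonempty $S$ with $r\le3$ contains a whole arm, so $|S|\ge\ell m$. By (3.4) and (3.7), the sum in the lemma is at most

$$L^C\varepsilon^{-1}2^{-\ell}+\sum_{r\ge4}L^{Cr}\varepsilon^{\max\{1,\ r/3-1\}}\le n^{-1/2}(\log n)^{C}.\qquad∎$$

**Theorem 1 (Main result: efficient recovery).** *Under Assumption 1, suppose that $n^{1/2+\delta}\le T\le n^{5/2-\delta}$ and*

$$\sigma^4\le(1-\delta)\,\kappa(T/n)\,n .$$

*Then a randomized polynomial-time estimator is consistent, uniformly over $u$ and $g$. If $0<\alpha<\infty$, Algorithm 1 with a suitable fixed $\mathcal B$ satisfies*

$$\mathbb E|\hat X_\tau-X_\tau|^2\le n^{-1/2}(\log n)^C$$

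*for every cell $\tau$ and all large $n$.*

*Proof.* Suppose that $0<\alpha<\infty$; the other cases are in Appendix A. Define $\varepsilon$ by $\varepsilon^{-2}=(1-\delta)\kappa(T/n)n$. There are fixed $x>1/\kappa(\alpha)$ and $y=\alpha x$ such that $n\varepsilon^2\ge x$ and $T\varepsilon^2\ge y$ for large $n$. Since $\sigma^2\le1/\varepsilon$,

$$\sigma^{2|S|}n^{-v}T^{-f}\le\varepsilon^{d(S)}x^{-v}y^{-f}.$$

By (3.3), it remains to find a family satisfying the hypothesis of Lemma 2. Lemma 1 provides $\theta>1$ and infinitely many $(V,F)$ with $s_{V,F}x^Vy^F\ge\theta^{V+F}$.

In each of these maps, draw a new triangle on either side of the root edge. Join each triangle to that edge by two edges forming a quadrilateral face. The result is a block of type $(V+3,F+2)$, with the new triangles as entrance and exit. Deleting them recovers the map up to its rooting. We obtain at least $s_{V,F}/m$ distinct blocks, so $|\mathcal B|x^py^q\ge2m^7$ once $V+F$ is large. ∎

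**Remark 1.** For $0<\alpha<\infty$, the proof uses only that the observations are independent and unbiased, with variance at most $\sigma^2$. After rescaling, it also covers the Outliers model of [3] with offsets. For edge probability $p$ and outlier probability $\eta$, take $\sigma^2=1/(p(1-\eta)^2)$.

### 3.3 Low-degree lower bound above the threshold

For a multiset $\mathbf c$ of cells, write $X^{\mathbf c}=\prod_\tau X_\tau^{c_\tau}$. Let $\omega$ be a random multiset whose multiplicities are independent Poisson variables of mean $\varepsilon=\sigma^{-2}$. The cells $\tau$ and $\bar\tau$ receive separate variables.

**Lemma 3 (Percolation bound).** *Let the signal have any distribution, independent of the noise. Let $\mathcal E$ be the event that some $\mathbf c\le\omega$ satisfies $|\mathbf c|\le D$ and $\mathbb E[\bar\phi X^{\mathbf c}]\ne0$. Then*

$$\operatorname{Corr}_D^2(\phi)\le\mathbb P(\mathcal E).$$

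*Proof.* Define complex Hermite polynomials by

$$G_s(A)=\exp\Big(\sum_\tau s_\tau A_\tau-\sigma^2\sum_{\{\tau,\bar\tau\}}s_\tau s_{\bar\tau}\Big)=\sum_{\mathbf c}H_{\mathbf c}(A)\frac{s^{\mathbf c}}{\mathbf c!}.$$

Those with $|\mathbf c|\le D$ form a basis of the polynomials of degree at most $D$.

Put $Y_\tau=A_\tau\overline{X_\tau}$. By rotation invariance of the noise, $Y$ is independent of the signal and $Y_\tau$ has the law of $1+\sigma W_\tau$. Since $X_\tau X_{\bar\tau}=1$, we have $H_{\mathbf c}(A)=X^{\mathbf c}H_{\mathbf c}(Y)$.

Next define $Q_{\mathbf c}(\omega)$ by

$$K_s=\prod_\tau(1+\sigma^2s_\tau)^{\omega_\tau}=\sum_{\mathbf c}Q_{\mathbf c}(\omega)\frac{s^{\mathbf c}}{\mathbf c!}.$$

Then $Q_{\mathbf c}(\omega)=0$ unless $\mathbf c\le\omega$. For real $s,t$, the Gaussian and Poisson generating functions give

$$\mathbb E\,G_s(Y)\overline{G_t(Y)}=\exp\sum_\tau(s_\tau+t_\tau+\sigma^2s_\tau t_\tau)=\mathbb E\,K_sK_t .$$

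So the families $H_{\mathbf c}(Y)$ and $Q_{\mathbf c}(\omega)$ have the same inner products and the same means.

Given $\psi=\sum_{|\mathbf c|\le D}\psi_{\mathbf c}H_{\mathbf c}(A)$, set $\tilde\psi=\sum\psi_{\mathbf c}X^{\mathbf c}Q_{\mathbf c}(\omega)$, with $\omega$ independent of the signal. Conditioning on the signal shows that $\mathbb E|\tilde\psi|^2=\mathbb E|\psi|^2$ and $\mathbb E\bar\phi\tilde\psi=\mathbb E\bar\phi\psi$. On the other hand, $\mathbb E[\bar\phi\tilde\psi\mid\omega]$ vanishes outside $\mathcal E$. Therefore

$$|\mathbb E\bar\phi\psi|^2=|\mathbb E\,\mathbf 1_{\mathcal E}\bar\phi\tilde\psi|^2\le\mathbb P(\mathcal E)\,\mathbb E|\psi|^2.\qquad∎$$

The multisets in $\mathcal E$ will give surfaces of arbitrary genus. We must count them without losing the planar growth rate. Put $M_\gamma(N)=\sum_{j\le2\gamma}\binom{5N^2}{j}$. For $0<z\le1/2$, we have $M_\gamma(N)\le(2z)^{-2\gamma}(1+2z)^{5N^2}$, and hence

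$$\sum_{\gamma\ge0}z^{2\gamma}M_\gamma(N)\le2e^{10zN^2}. \tag{3.8}$$

**Lemma 4 (Gluing bound).** *A connected oriented surface of genus zero with $r\le3N$ boundary edges has at most $2^rM_\gamma(N)$ pairings of those edges that produce a closed oriented surface of genus $\gamma$.*

*Proof.* Gluing two edges on different boundary cycles raises the genus by one. So does gluing two crossing pairs on one cycle. Perform such steps from the given pairing for as long as possible. They use at most $2\gamma$ pairs, and this set of pairs can be chosen in at most $M_\gamma(N)$ ways. The remaining pairs form a noncrossing matching on each remaining cycle. There are at most $2^r$ such matchings in total. ∎

We use two separator theorems. A graph with $N$ vertices, maximum degree three and genus at most $\gamma$ becomes planar after deleting $O(\sqrt{\gamma N})$ edges [25]. A planar graph with $N$ vertices splits into components of size at most $m$ after deleting $O(N/\sqrt m)$ vertices [26].

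**Lemma 5 (Higher genus).** *Let $0<\alpha<\infty$, $0<x<1/\kappa(\alpha)$ and $y=\alpha x$. There are $t,C>0$ such that, summing over simple shapes with $N$ triangles and genus $\gamma$,*

$$\sum x^Vy^F\le C^{2\gamma+1}(1+t)^{-N}M_\gamma(N).$$

*Proof.* By Lemma 1 and (2.3), choose $t\in(0,1)$ such that

$$\sum_{\text{simple planar shapes}}x^Vy^F(1+t)^{3N}<\infty. \tag{3.9}$$

This settles $\gamma=0$. For $\gamma\ge1$, fix $\eta>0$. We encode a shape $\Sigma$ by a planar one.

*Cutting.* Apply the separator theorems to the dual graph of $\Sigma$, which has degree three. Cutting at most $\eta N/2+C_\eta\gamma$ edges partitions the triangles into edge-connected pieces, of size bounded in terms of $\eta$. Regard each piece as a surface by gluing its triangles along all edges they share. Its graph is simple, because its edges correspond to distinct edges of $\Sigma$.

The interiors of the pieces are disjoint in $\Sigma$, so at most $\gamma$ pieces have positive genus. Split those into single triangles. Now choose a spanning tree of the adjacency graph of the pieces, and reglue one edge for each edge of the tree.

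This gives a connected surface $R$ of genus zero whose graph is still simple. After enlarging $C_\eta$, its boundary length satisfies

$$r\le\beta:=\eta N+C_\eta\gamma .$$

*Filling.* Each hole of $R$ is bounded by a simple cycle of length at least three. For each black vertex on that cycle, add a white vertex inside the hole, joined to it and to its two boundary neighbours. The remaining hole has a white boundary. Add a black vertex joined to every vertex of that boundary.

The result $\Sigma^*$ is a simple planar shape, with at most $2r$ added triangles. It has at least as many vertices of each colour as $\Sigma$, and at most $2r$ more in total. With $K=\max\{1,1/x,1/y\}$, this gives

$$x^Vy^F\le K^{2\beta}x^{V^*}y^{F^*}.$$

*Counting.* We can recover $\Sigma$ from $\Sigma^*$, the set of added triangles, and the pairing of the boundary of $R$. The added set has at most $t^{-2\beta}(1+t)^{N^*}$ possibilities. Lemma 4 bounds the pairings. Since $N^*\ge N$, (3.9) bounds the required sum by

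$$C\,(2K^2t^{-2})^\beta\,(1+t)^{-2N}M_\gamma(N).$$

Choose $\eta$ so that $(2K^2t^{-2})^\eta\le1+t$. ∎

**Theorem 2 (Main result: failure of low-degree estimators).** *Under Assumption 1, let the $u_{ij}$ with $i<j$ and the $g_i(k)$ be independent and uniform on the circle. Suppose that*

$$\sigma^4\ge(1+\delta)\,\kappa(T/n)\,n .$$

*Then there are $c,C>0$ such that $\operatorname{Corr}_D^2(\phi)\le Cn^{-1/2}$ for all $D\le cn$. This holds for every entry $\phi=X_{ij}(k)$, and for every motion $\phi=X_{ij}(k)\overline{X_{ij}(k')}$ with $k\ne k'$.*

*Proof.* More snapshots can only increase the correlation. By (3.2), the case $\alpha=0$ therefore follows from a small positive $\alpha$ and a smaller $\delta$. Also, $\mathbb P(\mathcal E)$ increases with $\varepsilon$. We may thus assume that $\alpha>0$ and that the hypothesis holds with equality. Then $T\varepsilon\ge1$ for large $n$.

*Reduction to simple shapes.* Write $\bar\phi$ as a product of $X$ over one or two cells, called the target cells. The moment $\mathbb E[\bar\phi X^{\mathbf c}]$ is nonzero exactly when every labelled side occurs equally often in both directions among $\mathbf c$ and the target cells. On $\mathcal E$, the multiset $\omega$ contains a minimal such $\mathbf c$. For each fixed multiset, $\mathbb P(\mathbf c\le\omega)\le\varepsilon^{|\mathbf c|}$.

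Pair opposite sides to form a closed oriented surface, choosing a pairing that maximizes the number of vertices. By minimality of $\mathbf c$, each component contains a target cell. There are no loops, because the ends of every side differ in label or colour.

There are no multiple edges either. Two edges with the same endpoints have the same labels, so we can exchange their pairings. At each endpoint, this splits the cyclic sequence of corners into two cycles. The number of vertices increases by two, a contradiction.

Every component is therefore a labelled simple shape. Define

$$Z=\sum_{\text{simple shapes},\ N\le D+2}N\,n^{V-2}T^{F-1}\varepsilon^{N-1}.$$

For one target cell, rooting at that cell gives $\mathbb P(\mathcal E)\le Z$.

For two target cells, configurations with two components contribute at most $Z^2$. In a single component, the second target cell has at most $N$ positions. It prescribes the label of a non-root black vertex and is not counted in $\mathbf c$. These configurations contribute at most $Z/(T\varepsilon)\le Z$. It remains to prove that $Z=O(n^{-1/2})$.

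*The case $\alpha<\infty$.* There are fixed $x<1/\kappa(\alpha)$ and $y=\alpha x$ with $n\varepsilon^2\le x$ and $T\varepsilon^2\le y$ for large $n$. By (2.3),

$$n^{V-2}T^{F-1}\varepsilon^{N-1}\le\varepsilon^{1+4\gamma}x^{V-2}y^{F-1}.$$

Lemma 5 and (3.8) give

$$Z\le C\varepsilon\sum_{N\le D+2}N(1+t)^{-N}e^{C\varepsilon^2N^2}.$$

Since $\varepsilon^2=O(1/n)$, the sum is bounded for $D\le cn$ with $c$ small.

*The case $\alpha=\infty$.* In a simple shape other than that of the one-edge map, every black vertex has degree at least three. Hence $N-1\ge3(F-1)$ for all simple shapes.

Put $T_0=\alpha_0n$ and $\varepsilon_0=\varepsilon(T/T_0)^{1/3}$, with $\alpha_0$ fixed. For large $n$,

$$T^{F-1}\varepsilon^{N-1}\le T_0^{F-1}\varepsilon_0^{N-1}.$$

By (3.2), if $\alpha_0$ is large then $n\varepsilon_0^2$ converges to a limit below $1/\kappa(\alpha_0)$. The preceding bound on $Z$ applies to $(T_0,\varepsilon_0)$. ∎

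**Remark 2.** The transition is a jump. For $T\asymp n$, the average $\mathbb E_\Delta A_\Delta$ has degree $O(\log n)$ and satisfies (3.3). Its squared error below the threshold is $n^{-1/2+o(1)}$ or less. Above the threshold, every polynomial of degree $cn$ has squared error at least $1-O(n^{-1/2})$.

### 3.4 Smooth signals and the statistical limit

For signals satisfying (1.1), define the coherence time $h=\sqrt{nT/S_T}$. We assume $0<S_T\le4nT$. The value $h=1/2$ includes every signal.

**Theorem 3 (Main result: recovery under smoothness).** *Let $n\to\infty$, with $T,h,\sigma$ depending arbitrarily on $n$.*

1. *If $\sigma^2=o(\min\{T,hn\})$, least squares over a finite set is consistent, uniformly over $u$ and over $g$ satisfying (1.1).*
2. *If $\sigma^2=o(\min\{T,h\sqrt n\})$, the same holds for Algorithm 2 with a suitable $w$.*
3. *There is an absolute constant $C_0$ with the following property. If $T\le hn$ and $\sigma^2\ge C_0h\sqrt n$, then some prior satisfies (1.1) with probability $1-o(1)$ and has $\operatorname{Corr}_n^2(X_\tau)=O(n^{-1/2})$ for every cell $\tau$.*

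The proof is deferred to Appendix B.

**Remark 3.** For unrestricted signals, part 1 is sharp. Take the prior of Theorem 2 and reveal all variables except $u_{ij}$. The data reduce to one observation of $u_{ij}$ with noise variance $\sigma^2/T$. The same argument for $g_i(k)$ gives variance $\sigma^2/(n-1)$. So consistency requires $\sigma^2=o(\min\{n,T\})$.

The threshold of Theorems 1 and 2 is of smaller order exactly when $n^{1/2}\ll T\ll n^{5/2}$. This explains the range in Theorem 1.

**Remark 4.** At $T=hn$, the variance tolerated under (1.1) by low-degree estimators is at most of order $h\sqrt n$, and Algorithm 2 attains this order. Exhaustive search tolerates any variance $o(hn)$. The gap of a factor $\sqrt n$ thus remains however smooth the signal is.

## 4 Concluding remarks

Angular synchronization has no computational gap at its recovery threshold, but persistent offsets open a polynomial gap in the low-degree framework. Without offsets, relative phases are estimated along paths. With offsets, they are estimated across discs, and the enumeration of planar maps gives the exact threshold.

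Several questions remain. The exponent in the running time of Algorithm 1 grows near the threshold, so a faster method would be valuable. For smooth signals, we have not determined the exact constant or the threshold when $T\gg hn$. For the Outliers model, we have proved only the algorithmic side.

## A Proof of Theorem 1 for short and long horizons

**The case $\alpha=0$.** By (3.2), there is a fixed $x>1$ such that $\sigma^2\le1/\varepsilon$, where $\varepsilon=\sqrt{x/n}$. Run Algorithm 1 with $\Sigma$ equal to the shape of a cycle of length $\ell=\lceil3\log n/\log x\rceil$. The dynamic program proceeds along the cycle. Bounds (3.3), (3.4) and (3.5) still hold, since their proofs do not use the arms.

There is only one non-root black vertex, so

$$\sigma^{2|S|}n^{-v}T^{-f}\le(n/T)\,\varepsilon^{d(S)}x^{-v}.$$

Every 3-cycle of this shape bounds a triangle. A nonempty $S$ with $r\le3$ therefore has $v=\ell-2$. Summing as in Lemma 2 bounds the squared error by

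$$\frac1n+\frac nT\Big(L^C\varepsilon^{-1}x^{2-\ell}+\sum_{r\ge4}L^{Cr}\varepsilon^{\max\{1,\ r/3-1\}}\Big)\le\frac{\sqrt n\,(\log n)^C}{T}=o(1).$$

**The case $\alpha=\infty$.** Let $W'$ be independent auxiliary noise. The arrays $A+s\sigma W'$ and $A-\sigma W'/s$ are independent. For a small fixed $s$, the first still satisfies the hypothesis with a smaller $\delta$. We now denote its noise variance by $\sigma^2$, and reserve the second array, $A'$.

By (3.2), there is a fixed $x$ with $x^3>27/256$ such that

$$\sigma^2\le\varepsilon^{-1}(T/n)^{1/3},\qquad\varepsilon=\sqrt{x/n}.$$

Use blocks whose faces are all triangles, so that $q=2p$. The number of rooted simple planar triangulations with $p$ vertices is $(256/27)^{p+o(p)}$ [27]. Inserting an octahedron in a non-root face supplies an exit disjoint from the root face. For large $p$, the hypothesis of Lemma 2 therefore holds with $y=x$.

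Replace the pyramid by a tetrahedron with arms in two faces. Leave a third face without a black vertex. Use it as the root, with labels $1,i,j$. With the appropriate orientation, cancellation along interior sides shows that $A_\Delta$ has mean

$$u'_{ij}=u_{1i}u_{ij}u_{j1}.$$

The proofs of (3.3) and Lemma 2 apply unchanged, since every 3-cycle of a tetrahedron bounds a face. Every black vertex now has degree three and lies off the root. Thus $|S|\le3f$, and

$$\sigma^{2|S|}n^{-v}T^{-f}\le\varepsilon^{-|S|}n^{-v-f}=\varepsilon^{d(S)}x^{-v-f}.$$

So each $u'_{ij}$ with $1<i<j$ is estimated with squared error $o(1)$. Normalize these estimates to modulus one, put $\hat u_{1j}=u'_{1j}=1$, and extend to a Hermitian matrix $\hat u$.

Define $z_1(k)=g_1(k)$ and $z_i(k)=u_{i1}g_i(k)$ for $i>1$. Then $X_{ij}(k)=u'_{ij}z_i(k)\overline{z_j(k)}$. Since $A'$ is independent of $\hat u$,

$$\mathbb E\big\|\overline{\hat u}\circ A'(k)-(z(k)z(k)^{\mathsf H}-I)\big\|_{op}^2\le o(n^2)+C\sigma^2n=o(n^2).$$

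The last step uses $T\le n^{5/2-\delta}$. By (2.1), the estimator $\hat X(k)=\hat u\circ\operatorname{sync}(\overline{\hat u}\circ A'(k))$ is consistent. ∎

## B Proof of Theorem 3

For parts 1 and 2, let $w=\min\{T,\lceil\eta h\rceil\}$, where $\eta\to0$ sufficiently slowly. We have

$$\|X(k)-X(k')\|_F^2\le4n\|g(k)-g(k')\|_2^2 .$$

Replace each $X(k)$ by the first matrix in its window, or by the window average. By Cauchy–Schwarz and (1.1), the total squared error is at most

$$24n(w-1)^2S_T\le24\eta^2n^2T. \tag{B.1}$$

**Part 1.** Let $\mathcal N$ consist of the signals for which $g$ is constant on windows and all entries of $u,g$ belong to an $\eta$-net of the circle. Then $\log|\mathcal N|\le(n^2+nT/w)\log(7/\eta)$. The standard oracle inequality for Gaussian least squares over a finite set states that

$$\mathbb E\|\hat X-X\|^2\le C\Big(\min_{X'\in\mathcal N}\|X'-X\|^2+\sigma^2\log|\mathcal N|\Big).$$

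By (B.1), the normalized error is at most

$$C\Big(\eta^2+\sigma^2\Big(\frac1T+\frac1{nw}\Big)\log\frac7\eta\Big)=o(1).$$

**Part 2.** Put $z(k)=g(k)\circ\overline{g(k')}$, so that $X(k)\circ\overline{X(k')}=z(k)z(k)^{\mathsf H}-I$. Given $k'$, the entries of $M(k)-\mathbb EM(k)$ above the diagonal are independent and centred, with $L^4$ norms at most $C(1+\sigma^2/w)$.

By [28], an $n\times n$ matrix with independent centred entries of $L^4$ norm at most $K$ has expected operator norm at most $CK\sqrt n$. Apply this to the upper and lower triangular parts, and bound the bias by (B.1). We obtain

$$\frac1T\sum_k\mathbb E\|M(k)-(z(k)z(k)^{\mathsf H}-I)\|_{op}\le C\eta n+C\sqrt n\,(1+\sigma^2/w)=o(n).$$

By (2.1) and boundedness, $\hat Z(k)$ estimates $z(k)z(k)^{\mathsf H}$ with average entrywise squared error $o(1)$. Since $A^3$ is independent of $\hat Z$, the matrix $\hat U$ estimates $X(k')$ with average squared error $o(1)+3\sigma^2/T$. Their product is therefore consistent.

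**Part 3.** Now let $w=\lceil5h\rceil\le7h$, and divide the positive integers into consecutive intervals of length $w$. Take independent uniform offsets, and independent paths $g_i(k)=e^{\mathrm i\theta_i(k)}$ with uniform starting angles.

For $k$ in an interval $I$, set $\theta_i(k+1)-\theta_i(k)=\zeta_{i,I}/w$. The $\zeta_{i,I}$ are independent, with density proportional to $(\sin(z/4)/z)^4$. Their second moment is 12, and their characteristic function vanishes outside $(-1,1)$. Since $12/w^2\le12/(25h^2)$, the law of large numbers over $i$ gives (1.1) with probability $1-o(1)$.

*Nonzero moments give local gluings.* Suppose that $\mathbb E[\overline{X_\tau}X^{\mathbf c}]\ne0$, and consider the sides of the cells in $\mathbf c+\bar\tau$. Averaging over $u$ shows that the sides with two white ends can be paired.

Fix a node $i$. Give a side charge $+1$ if it carries some $g_i(k)$, and charge $-1$ if it carries some $\overline{g_i(k)}$. Let $q(k)$ be the total charge at times up to $k$.

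Averaging over the starting angle forces $q(k)=0$ for $k\ge T$. Summation by parts, followed by averaging over $\zeta_{i,I}$, forces

$$\Big|\sum_{k\in I}q(k)\Big|<w\qquad\text{for every }I.$$

So the integer-valued function $q$ vanishes or changes sign in each interval.

List the sides at node $i$ in time order, breaking ties arbitrarily. Their running charge moves in unit steps, so it is zero at some point in every interval. Pair opposite sides between consecutive zeros. Paired sides then have times differing by less than $2w$.

Keep the component of $\bar\tau$ in the resulting surface. This is a shape, not necessarily simple. Its white vertices have node labels and its triangles have times. Consecutive triangles around a black vertex have times within $2w$ of each other.

*Counting.* A given shape has at most $n^{V-2}T^{F-1}(4w)^{N-F}$ such labellings. Unfolding along a spanning tree of the dual graph turns a shape with $N$ triangles into one of at most $8^N$ triangulated polygons. By Lemma 4, there are at most $64^NM_\gamma(N)$ shapes with $N$ triangles and genus $\gamma$.

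Put $\varepsilon'=4w/\sigma^2$. Since $T\le4wn$, Lemma 3 with $D=n$, (2.3) and (3.8) give

$$\operatorname{Corr}_n^2(X_\tau)\le\varepsilon'\sum_{N=2}^{n+1}64^N(\varepsilon'\sqrt n)^{N-2}\sum_{\gamma\ge0}n^{-2\gamma}M_\gamma(N)\le2\varepsilon'\sum_{N\ge2}(64e^{20})^N(\varepsilon'\sqrt n)^{N-2}.$$

Finally, $\varepsilon'\sqrt n\le28/C_0$. For a large absolute constant $C_0$, the right side is $O(n^{-1/2})$. ∎
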